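# How Large Can a Flock of Black Swans Be? Bounds and Constructions for Graph Matching Test Families

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the *test families* behind the graph matching algorithms of Barak, Chou, Lei, Schramm and Sheng. These are large sets of asymmetric, strictly balanced graphs with $v$ vertices and $e$ edges, no two of which share a dense subgraph. Barak et al. built such families at some densities and conjectured that they exist at the others.

We prove existence, and bound the largest possible size, whenever $e-v\to\infty$ and $e=o(v^2)$. Let $N$ be the number of unlabeled strictly balanced graphs with these parameters. Fix $\theta\in(0,1)$, and require shared subgraphs to have density at most $1+\theta(e/v-1)$. We show that no family has more than $N^{\theta^2+o(1)}$ members. We construct families with $N^{\rho-o(1)}$ members, where $\rho>0$ depends only on $\theta$ and tends to $1$ as $\theta\to1$. When $e/v\to\infty$, the construction attains the exponent $\theta^2$. At large constant density, the best exponent falls short of $\theta^2$ by $\Theta(\sqrt{v/e})$. In particular, test families exist for every rational average degree above $2$.

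## 1 Introduction

The *graph matching* problem asks for the vertex correspondence under which two graphs agree on the most edges. In the correlated Erdős–Rényi model [1], the two graphs are obtained from one sample of $\mathbb G(n,p)$ by keeping each edge with probability $\gamma$, independently for the two, and then hiding the correspondence.

Barak, Chou, Lei, Schramm and Sheng [2, 3] gave a polynomial time test for this correlation and a quasi-polynomial time matching algorithm. Both look for members of a "flock of black swans", a family of small graphs that are individually rare and nearly independent. For $p=n^{\delta-1}$ the swans must have average degree about $2/(1-\delta)$. The range of $p$ covered in [2] is therefore set by the densities at which a flock can be built. The size of the flock determines how large the swans must be, and hence the running time.

The *density* of a graph $J$ is $e(J)/v(J)$, and its *excess* is $\operatorname{exc}(J)=e(J)-v(J)$. A graph is *strictly balanced* if every nonempty proper subgraph has smaller density. It is *asymmetric* if it has no nontrivial automorphism. Given $v$ and $e$, put
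$$x=e-v,\qquad \lambda=x/v .$$
For $0<\theta<1$, call $J$ *$\theta$-heavy* if $\operatorname{exc}(J)>\theta\lambda\, v(J)$, that is, if its density exceeds $1+\theta\lambda$.

A *$\theta$-flock* is a set of pairwise non-isomorphic, asymmetric, strictly balanced graphs with $v$ vertices and $e$ edges, such that no $\theta$-heavy graph is a subgraph of two members. Subgraphs need not be induced. We consider two questions.

**Existence.** For which densities are there large flocks? Theorem 2.2 of [2] covers average degrees in $(2,2+\frac1{76})$, integers at least $3$, and rationals at least $6$. The remaining cases are left as a conjecture ([2, footnote 6] and [3, Conjecture 1.3]).

**Capacity.** What is the size $M_\theta(v,e)$ of the largest $\theta$-flock?

### 1.1 Our contributions

Throughout the paper,
$$v\to\infty,\qquad x\to\infty,\qquad x=o(v^2),$$
and $\theta$ is fixed unless we say otherwise. The natural scale is
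$$\Phi=\Phi(v,x)=x\log\frac{v^2}{x}+x\log^+\frac vx ,$$
where $\log^+=\max(\log,0)$. We will see that there are $N=\exp((1+o(1))\Phi)$ unlabeled strictly balanced graphs with $v$ vertices and $e$ edges.

**Theorem 1.1** (Square law). $\log M_\theta(v,e)\le(\theta^2+o(1))\Phi$.

**Theorem 1.2** (Construction). *There are an absolute constant $C$, and positive constants $c_\theta,C_\theta$ depending only on $\theta$, such that*
$$\log M_\theta(v,e)\ \ge\ \Big(\max\big\{c_\theta,\ 1-C(1-\theta),\ \theta^2-C_\theta/\sqrt\lambda\big\}-o(1)\Big)\Phi .$$

Thus $\log M_\theta=\Theta(\Phi)$ in the whole range, and
$$M_\theta(v,e)=N^{\theta^2+o(1)}\qquad\text{whenever } e/v\to\infty .$$
The loss of order $1/\sqrt\lambda$ at large constant density cannot be avoided.

**Theorem 1.3** (Second-order term). *There are $c'_\theta,\lambda_\theta>0$ such that, if $\lambda\ge\lambda_\theta$, then $\log M_\theta(v,e)\le(\theta^2-c'_\theta/\sqrt\lambda+o(1))\Phi$.*

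These results settle both forms of the conjecture. We start with the form in [2].

**Corollary 1.4** (Every average degree). *Fix a rational $d>2$, and let $\lambda=d/2-1$ and $c<\lambda$. For all large $v$ with $dv/2$ an integer, there is a family of at least $v^{cv}$ graphs on $v$ vertices such that:*

1. *every member is asymmetric and has $e=dv/2$ edges;*
2. *every nonempty subgraph of a member with at most $(1-\epsilon)e$ edges has density less than $d/2-\eta$, where $\eta=\eta(\epsilon,d)>0$;*
3. *every subgraph shared by two members has density less than $d/2-\eta'$, where $\eta'=\eta'(c,d)\in(0,\lambda)$.*

*Conversely, if such families exist for infinitely many $v$, then $c\le(\lambda-\eta')^2/\lambda$.*

These are the properties listed in [2, Theorem 2.2]. The full version [3] states the conjecture for a deliberately simplified definition. There a *test family* consists of $v^{\Omega(e)}$ asymmetric, strictly balanced graphs whose shared subgraphs have density at most $0.99\,e/v$. Such families are conjectured to exist whenever $v+\log v<e\ll v^2$.

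**Corollary 1.5** (The simplified conjecture). *Let $e=e(v)$ lie in this range. Test families exist for all large $v$ if and only if*
$$\liminf e/v>100/99\qquad\text{and}\qquad\limsup\,\log e/\log v<2 .$$

The failures at the two ends come from the simplification. Theorem 1.2 covers the entire range once density is measured above $1$ and $e\log v$ is replaced by $\Phi$.

Finally, we consider a much stricter requirement, in which shared subgraphs have bounded density although the members have polynomial degree.

**Theorem 1.6** (Constant ceiling). *Fix $s>1$ and $0<\alpha<\frac{s-1}{2s}$, and let $e=v^{1+\alpha+o(1)}$. The largest flock whose shared subgraphs have density at most $s$ has size $\exp\big(v^{1-\alpha s/(s-1)+o(1)}\big)$.*

| Paper | Range | Shared subgraphs | Size of family |
|---|---|---|---|
| Barak et al. [2] | $d\in(2,2+\frac1{76})$, $d\in\mathbb Z_{\ge3}$, or $d\ge6$ | constant density gap | $v^{cv}$ for some $c>0$ |
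| Hershko and Zhukovskii [4] | $2\le x=O(v)$, $v$ even | no gap guaranteed | $v^{x}\exp(-O(v))$ |
| **This paper** | $x\to\infty$, $x=o(v^2)$ | density $\le1+\theta\lambda$, any fixed $\theta$ | optimal size $N^{\Theta(1)}$, and $N^{\theta^2+o(1)}$ if $\lambda\to\infty$ |

Table 1: Families of asymmetric, strictly balanced graphs, counted up to isomorphism.

**Remark 1.7** (How small the swans can be). The test of [2] needs a flock of size at least $\gamma^{-2e}$. For fixed rational $\delta\in(0,1)$ and average degree $2/(1-\delta)$, we have $\Phi=(\delta+o(1))\,e\log v$. As $\gamma\to0$, Theorem 1.1 therefore forces
$$v\ge\gamma^{-(2-o(1))/(\theta^2\delta)} .$$
By Theorem 1.2, for every $\epsilon>0$, swans on $O(\gamma^{-(2+\epsilon)/\delta})$ vertices suffice when $\theta$ is close to $1$. This is a limit on the method, and says nothing about other algorithms.

We do not determine the exact limit of $\log M_\theta/\Phi$ when $\lambda$ is bounded.

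### 1.2 Related work

Ruciński and Vince [5] built strictly balanced graphs by spreading extra edges evenly around a cycle. Hershko and Zhukovskii [4] randomized this construction and obtained many asymmetric, strictly balanced graphs at every bounded density. Their theorem, the closest to ours, does not provide the density gaps in items 2 and 3 of Corollary 1.4. We use the same idea, but spread *both* ends of the extra edges evenly, which leaves enough slack for quantitative balance.

Subdividing cubic graphs to reach density near $1$ is an idea from [2]. Our switching arguments follow McKay [6], and the final selection is the Gilbert–Varshamov argument from coding theory. The gain of order $\sqrt\lambda$ in Theorem 1.3 adapts an idea that Shearer [7] and Alon [8] used for cuts. The upper bound in Theorem 1.6 uses a theorem of Janzer, Sudakov and Tomon [9].

Graph matching algorithms have advanced since [2]. Mao, Wu, Xu and Yu [10] match in polynomial time above Otter's threshold. Ding and Li [11] do so at every constant correlation when the degree is polynomial. Ding, Du and Li [12] give low-degree lower bounds. We do not improve these algorithms, which avoid the flock conjecture.

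## 2 Approach and Techniques

**Warm-up: why a square?** Suppose $\lambda$ is large. A random set of $tv$ vertices spans about $t^2e$ edges, so its density is about $t\lambda$. It becomes heavy at $t=\theta$. Every swan thus contains a heavy subgraph with only a $\theta^2$ fraction of its edges. No other swan may contain this subgraph, so it serves as a fingerprint. There are only about $N^{\theta^2}$ fingerprints.

### 2.1 Fingerprints

We say "heavy" for "$\theta$-heavy". The following observation reduces everything to connected graphs of minimum degree at least $2$.

**Fact 2.1.** *An inclusion-minimal heavy graph $J$ is connected, has minimum degree at least $2$, and satisfies $\operatorname{exc}(J)\le\theta\lambda v(J)+1$.*

Otherwise we could pass to a component, delete a vertex of degree at most $1$, or delete an edge, and still have a heavy graph.

A strictly balanced graph is connected and has minimum degree greater than $e/v$. In a connected graph of minimum degree at least $2$ and excess $x\ge1$, the vertices of degree at least $3$ are joined by at most $3x$ *threads*. These are paths or cycles whose interior vertices have degree $2$. Every subgraph of minimum degree at least $2$ is a union of threads.

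### 2.2 A supply of swans

To match the upper bound, we need many graphs with no small fingerprint. Define the *slack* of $J$ by
$$\operatorname{sl}(J)=\lambda v(J)-\operatorname{exc}(J)=(1+\lambda)v(J)-e(J).$$

**Theorem 2.2** (Supply). *There are an absolute constant $h\in(0,1]$, and positive constants $t_\theta,C_\theta$, for which there is a set $\mathcal G$ of pairwise non-isomorphic graphs with $v$ vertices and $e$ edges such that:*

1. *(Largeness) $\log|\mathcal G|\ge\Phi-O(x+\log v)$.*
2. *(Asymmetry) Every member is asymmetric.*
3. *(Strong balance) Every subgraph $J$ of a member has $\operatorname{sl}(J)\ge h\lambda\min\{v(J),\,v-v(J)\}$.*
4. *(No small fingerprint) Every heavy subgraph of a member has at least $\max\{t_\theta,\ \theta-C_\theta/\sqrt\lambda-o(1)\}\,v$ vertices.*

Property 3 implies strict balance. Our standing assumptions give $x+\log v=o(\Phi)$. We use the bound $\binom nk\le(3n/k)^k$ throughout. Implicit constants may depend on $\theta$.

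## 3 Upper Bounds

One counting lemma serves for both the upper bounds and the construction.

**Lemma 3.1** (Counting extensions). *Let $J$ be a connected graph and let $0\le z\le x$. Consider the connected graphs with at most $v$ vertices and minimum degree at least $2$ that contain $J$ and have excess at most $\operatorname{exc}(J)+z$. Up to isomorphism, there are at most $\exp(\frac zx\Phi+O(x))$ of them.*

*Proof.* Let $H\supseteq J$ be such a graph, with excess $\operatorname{exc}(J)+y$. Let $P$ be the set of vertices of $J$ that meet an edge outside $J$. Let $Q$ be the set of vertices outside $J$ of degree at least $3$. Write $a=|P|$ and $b=|Q|$.

The edges outside $J$ split into $m$ paths or cycles with ends in $P\cup Q$, whose interior vertices lie outside $J$ and have degree $2$. We call these threads too. We have $m-b=y$ and $2m\ge a+3b$. Hence
$$a+b\le2y,\qquad a+m\le3y .$$
If $y=0$ then $H=J$. Otherwise $H$ is determined by $a$, $b$ and the following data:

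- the set $P$, in at most $\binom va$ ways;
- a plane forest of $b$ threads, rooted at $P$ and spanning $P\cup Q$, in at most $4^{a+b}$ ways;
- the ends of the other $y$ threads, in at most $\binom{k^2+y}{y}$ ways, where $k=\min(2y,v)$;
- the number of interior vertices on each thread, in at most $\binom{v+m}{m}$ ways.

If $y\le v$, then
$$\binom va\binom{v+m}m\le\binom{6v}{3y}\le(6v/y)^{3y},\qquad \binom{k^2+y}y\le(15y)^y .$$
If $y>v$, these two quantities are at most $2^{5y}$ and $(6v^2/y)^y$. In both cases the count is at most $\exp(\Phi(v,y)+O(y))$. Finally,
$$\Phi(v,y)\le\tfrac yx\Phi+2y\log(x/y)\le\tfrac yx\Phi+2x .$$
Summing over $y\le z$ proves the lemma. ∎

Take $J$ to be a single vertex. The count in the proof, with $y=x+1$, gives $\log N\le(1+o(1))\Phi$. Theorem 2.2 gives the matching lower bound.

**Lemma 3.2** (Fingerprints). *Let $t\le1$. If every member of a $\theta$-flock $\mathcal H$ has a heavy subgraph on at most $tv$ vertices, then $\log|\mathcal H|\le(\theta t+o(1))\Phi$.*

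*Proof.* Assign to each member a minimal heavy subgraph on at most $tv$ vertices. Different members receive non-isomorphic graphs. By Fact 2.1, these are connected, have minimum degree at least $2$, and have excess at most $\theta tx+1$. Apply Lemma 3.1 with $J$ a single vertex. ∎

When $\lambda$ is small, sampling single vertices destroys the excess. We sample large connected pieces instead.

*Proof of Theorem 1.1.* Fix $t\in(\theta,1)$, and take $\eta>0$ small enough that $t^2-2\eta>\theta(t+\eta)$. Let $H$ be a member, let $T$ be a spanning tree of $H$, and let $w=\lceil\eta^3v/100\rceil$.

Partition the edges of $T$ into subtrees with between $w$ and $3w$ edges each. To do so, root $T$ and take a lowest vertex with at least $w$ edges below it. Cut off branches at that vertex with between $w$ and $2w$ edges in total. Repeat, and merge the final remainder into the last piece. The number of pieces is $\ell\le v/w=O_\eta(1)$.

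Keep each piece independently with probability $t$. Let $J$ consist of the kept pieces and all non-tree edges between their vertices. Let $X$ and $Y$ count the tree edges and the non-tree edges of $J$.

We have $\mathbb EX\le tv$ and $\operatorname{Var}X\le wv$. By Chebyshev's inequality, $X\le(t+\eta/2)v$ except with probability at most $\eta/20$. Each of the $x+1$ non-tree edges lies in $J$ with probability at least $t^2$. So $Y\ge(t^2-\eta)x$ with probability at least $\eta$.

Some outcome satisfies both inequalities. For it, and for large $v$, we have $v(J)\le X+\ell\le(t+\eta)v$ and
$$\operatorname{exc}(J)\ge Y-\ell\ge(t^2-2\eta)x>\theta\lambda v(J).$$
Apply Lemma 3.2, and let $t\downarrow\theta$ and $\eta\downarrow0$. ∎

*Proof of Theorem 1.3.* By Theorem 1.1 and passing to subsequences, we may assume that $\lambda$ is bounded. Let $H$ be a member. Call a vertex a *hub* if its degree exceeds $v^{1/3}$. There are $o(v)$ hubs.

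Let $t\in[\theta/2,\theta]$ and $\kappa=\min(\theta/2,1-\theta)$. Make each non-hub a *leader* or a *follower* by a fair coin. Each leader $u$ gets an independent uniform sign $\sigma_u$. Each follower gets the sign, in $\{-1,0,1\}$, of the sum of the signs of its leader neighbors. Let $S$ contain every hub, and contain each non-hub $u$ with probability $t+\kappa\sigma_u$, independently given the signs.

Given the set of leaders, each $\sigma_u$ is an odd increasing function of their signs. So $\mathbb E\sigma_u=0$, and Harris's inequality gives $\mathbb E\sigma_u\sigma_w\ge0$, both conditionally on the set of leaders. An edge $uw$ between non-hubs lies in $S$ with probability $t^2+\kappa^2\,\mathbb E\sigma_u\sigma_w$. An edge at a hub lies in $S$ with probability at least $t$.

Every non-hub $u$ has more than $\lambda$ neighbors. There are two cases.

- If at least half of them are hubs, the edges from $u$ to hubs gain at least $t(1-t)\lambda/2$ over the baseline of $t^2$ per edge.
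- Otherwise, note that when $u$ is a follower, the sum of $\sigma_u\sigma_w$ over its leader neighbors $w$ equals $|\sum_w\sigma_w|$. This has mean $\Omega(\sqrt\lambda)$.

No edge is counted twice. Hence, for some $c=c(\theta)>0$,
$$\mathbb E\,e(H[S])\ge t^2e+(c\sqrt\lambda-o(1))v .$$

Each event $u\in S$ is independent of all but $O(v^{2/3})$ of the others. So $|S|=(t+o(1))v$ with probability $1-o(1)$. Since $e=O(v)$, some $S$ of this size has
$$\operatorname{exc}(H[S])\ge t^2x+(c\sqrt\lambda-1-o(1))v .$$
Choose $t=\theta-c/(2\sqrt\lambda)$. Then $\theta\lambda t-t^2\lambda\le c\sqrt\lambda/2$. So $H[S]$ is heavy once $\lambda$ exceeds a constant depending on $\theta$, and Lemma 3.2 applies. ∎

## 4 Constructing the Flock

The construction has three steps. The first two prove Theorem 2.2, and the third proves Theorem 1.2. The threshold $\lambda_*$ is an absolute constant chosen in Step 2.

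---
**Algorithm 1** FLOCK

**Input:** Parameters $v,e,\theta$.

1. If $\lambda\ge\lambda_*$, obtain $\mathcal G$ by adding evenly spread chords to a cycle.
2. If $\lambda<\lambda_*$, obtain $\mathcal G$ by subdividing the cubic graphs from Step 1.
3. While $\mathcal G$ is nonempty, move one graph to $\mathcal H$ and discard all graphs that share a heavy subgraph with it.

**Output:** $\mathcal H$.

---

### Step 1: A cycle with evenly spread chords

Here we prove Theorem 2.2 for $\lambda\ge\lambda_0$, where $\lambda_0>0$ is any constant. All constants in this step may depend on $\lambda_0$.

Start with the cycle on $\mathbb Z_v$, and set
$$d_u=\lfloor2\lambda(u+1)\rfloor-\lfloor2\lambda u\rfloor .$$
These numbers sum to $2x$. Their sum over any arc of $k$ vertices differs from $2\lambda k$ by less than $1$.

Call $u$ a *branch vertex* if $d_u\ge1$. There are $v'=\min(v,2x)$ of these. A pair of branch vertices is *forbidden* if they are consecutive among the branch vertices on the cycle.

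Let $\Omega$ be the set of simple graphs with degrees $(d_u)$ and no forbidden edge. Choose $G\in\Omega$ uniformly, and call its edges *chords*. Let $H$ be the union of $G$ and the cycle. Put $q=x/v^2$ and $\Delta=\lceil2\lambda\rceil$, so that $\Delta^2=O(qx)=o(x)$.

A *switching* replaces chords $ab,cd$ by $ac,bd$. Given $ab$, call the oriented chord $cd$ *blocked* if $c$ or $d$ is equal to, joined by a chord to, or forbidden with $a$ or $b$. At most $4\Delta(\Delta+3)\le16\Delta^2$ oriented chords are blocked. Switching with an unblocked chord stays within $\Omega$.

The set $\Omega$ is nonempty. Indeed, in any multigraph with degrees $(d_u)$, such a switching at a loop, forbidden edge or surplus parallel edge reduces the number of these defects.

**Lemma 4.1.** *The following hold for large $v$.*

*(a) There is a constant $K\ge1$ such that $\Pr[F\subseteq G]\le(Kq)^{|F|}$ for every set $F$ of pairs.*

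*(b) Fix $\epsilon_0>0$. Let $S$ be a vertex set with $\sum_{u\in S}d_u=2\tau x$, and let $j_S$ be the number of chords inside $S$. For $\epsilon\in[\epsilon_0,1]$,*
$$\Pr[j_S\ge(\tau^2+\epsilon)x]\le\exp(-\epsilon^2x/2).$$

*Proof.* (a) Let $x_0=x-8\Delta^2$. Suppose $|F|=i<x_0$ and $ab\notin F$. A graph containing $F\cup\{ab\}$ admits at least $2(x_0-i)$ switchings that remove $ab$ and keep $F$. Each resulting graph arises in at most $\Delta^2$ ways. Therefore
$$\Pr[ab\in G\mid F\subseteq G]\le\frac{\Delta^2}{x_0-i}.$$
Multiplying these bounds gives $\Pr[F\subseteq G]\le(3\Delta^2/x_0)^{|F|}=O(q)^{|F|}$ for $|F|\le x_0$.

For $x_0<|F|\le x$, apply this to a subset of size $x_0$. The loss is a factor $\exp(O(xq\log(1/q)))\le2^{|F|}$, which we absorb into $K$.

(b) Let $\Omega_j$ consist of the graphs with $j_S=j$. Such a graph has $2\tau x-2j$ chords leaving $S$, and $j'=(1-2\tau)x+j$ chords outside $S$. Switching an inside chord with an outside chord gives
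$$|\Omega_j|\cdot2j\,(2j'-16\Delta^2)\le|\Omega_{j-1}|\,(2\tau x-2j+2)^2 .$$
Write $j=\beta x$. Then $jj'/x^2=(\tau-\beta)^2+\beta-\tau^2$. For $\tau^2+\epsilon/2\le\beta\le\tau$ we have $(\tau-\beta)^2\le1/16$, and so
$$|\Omega_j|\le\Big(\frac1{1+8\epsilon}+o(1)\Big)|\Omega_{j-1}|\le\exp(-2\epsilon)\,|\Omega_{j-1}| .$$
Iterating and summing over $j\ge(\tau^2+\epsilon)x$ bounds the probability by $O(x)\exp(-\epsilon^2x)$. ∎

We now show that $H$ has Properties 2–4 with probability $1-o(1)$. For a nonempty proper vertex set $S$, let $A(S)$ be the number of maximal arcs of the cycle that it contains. Then
$$\operatorname{exc}(H[S])=j_S-A(S).$$

**No small fingerprint.** The number of sets of size $k$ with $A$ arcs is at most $\binom vA2^k\le(v/k)^A6^k$. Such a set is heavy only if it contains at least $m=\lceil\theta\lambda k\rceil+A$ chords. By Lemma 4.1(a), this has probability at most
$$\binom{k^2}m(Kq)^m\le(K'k/v)^m,\qquad K'=3K/\theta .$$
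Sum over $A\le k$. For $k\le v/K'$, the probability that some set of size $k$ is heavy is at most
$$\big[12K'(K'k/v)^{\theta\lambda_0}\big]^k .$$
Choose $t_\theta\in(0,1/2]$ so that the bracket is at most $1/2$ for all $k\le t_\theta v$. For each fixed $k$ the bracket tends to $0$, so the sum over $k\le t_\theta v$ is $o(1)$. This proves the first bound in Property 4.

The second bound is vacuous for $\lambda<4$ if $C_\theta\ge2$. For $\lambda\ge4$, apply Lemma 4.1(b) to all $2^v$ sets, with $\epsilon=\max(2/\sqrt\lambda,\epsilon_0)$. The total failure probability is at most $2^v\exp(-2v)$.

If $|S|=tv$, then $\tau\le t(1+\frac1{2\lambda})$. So a heavy set satisfies
$$\theta t<t^2+2t/\lambda+\epsilon .$$
Since $t\ge t_\theta$, we get $t\ge\theta-2/\lambda-\epsilon/t_\theta$. Letting $\epsilon_0\to0$ slowly completes Property 4.

**Strong balance.** It suffices to consider induced subgraphs on nonempty proper sets $S$. Let $\partial S$ be the number of edges of $H$ leaving $S$, and put $D(S)=\sum_{u\in S}d_u-2\lambda|S|$. Counting degrees gives
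$$\operatorname{sl}(H[S])=\tfrac12\big(\partial S-D(S)\big).$$
The even spacing gives $|D(S)|<A(S)\le\partial S/2$. Therefore
$$\tfrac14\partial S\le\operatorname{sl}(H[S])\le\tfrac34\partial S. \tag{1}$$
In particular, the slacks of $S$ and of its complement are within a factor $3$ of each other.

Put $t=t_{1/2}$. Suppose that $S$ or its complement has size $k\le tv$. That set is not $\frac12$-heavy, so its slack is at least $\lambda k/2$. Hence $S$ has slack at least $\lambda k/6$.

Now suppose $tv\le|S|\le(1-t)v$. By (1), it is enough to show that $\partial S=\Omega(x)$. Let $\epsilon=t/8$, and let $\eta\in(0,t]$ be a small constant. If $A(S)>\eta x$, we are done.

A set is determined, up to complement, by the cycle edges that leave it. Since $v\le x/\lambda_0$, the number of sets with $A(S)\le\eta x$ is at most
$$2\sum_{i\le2\eta x}\binom vi\le\exp(\epsilon^2x/4)$$
when $\eta$ is small enough. By Lemma 4.1(b), with probability $1-o(1)$ all of them have $j_S\le(\tau^2+\epsilon)x$. They also have $t/2\le\tau\le1-t/2$. So the number of chords leaving $S$ is
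$$2(\tau x-j_S)\ge2(t/4-\epsilon)x=tx/4 .$$
This proves Property 3, with $h$ independent of $\theta$.

**Asymmetry.** For bounded degrees we use a result of Bollobás [13], in the form given in [4, Theorem 2.16].

> Fix $\Delta_0$ and $c_0$. Suppose that a random graph on $[n]$ has all degrees in $[3,\Delta_0]$, and contains each set $F$ of pairs with probability at most $(c_0/n)^{|F|}$. Then it is asymmetric with probability $1-o(1)$.

Let $\lambda<40$. Suppressing the vertices of degree $2$ turns $H$ into a graph $\Gamma$ on the $v'$ branch vertices. It is simple because forbidden pairs were excluded, and its degrees lie in $[3,82]$.

Relabel $\Gamma$ uniformly at random. A random Hamilton cycle on $v'$ vertices contains $i$ given pairs with probability at most $(c/v')^i$, for an absolute constant $c$. Splitting $F$ into cycle edges and chords gives
$$\Pr[F\subseteq\Gamma]\le(c/v'+Kq)^{|F|}. \tag{2}$$
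Since $q\le40/v'$, the quoted result shows that $\Gamma$ is asymmetric with probability $1-o(1)$. Every subdivision of an asymmetric simple graph of minimum degree at least $3$ is asymmetric, so $H$ is too.

Let $\lambda\ge40$, and suppose that an automorphism $\sigma$ moves $k\ge2$ vertices. Each moved vertex meets at least $2\lambda-1$ chords. At most two of them are mapped to cycle edges, and at most one is fixed. So at least $k(\lambda-2)$ chords $f$ meet a moved vertex and are mapped to a different chord.

Each pair $\{f,\sigma f\}$ intersects at most two other such pairs. We can therefore select $m=\lceil k\lambda/4\rceil$ disjoint pairs. For a given $\sigma$, this has probability at most
$$\binom{kv}m(Kq)^{2m}\le(12K^2q)^m .$$
There are at most $v^k$ choices of $\sigma$, so the total probability is at most $\sum_{k\ge2}[v(12K^2q)^{\lambda/4}]^k$. If $\lambda\le\sqrt v$, the bracket is $O(v^{-4})$. If $\lambda>\sqrt v$, it is at most $v2^{-\sqrt v/4}$. In both cases the sum is $o(1)$.

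**Largeness.** Lemma 4.1(a) with $|F|=x$ gives $|\Omega|\ge(Kq)^{-x}=\exp(\Phi-O(x))$. At least half of $\Omega$ yields graphs with Properties 2–4. An isomorphism class occurs at most once for each rooted, oriented Hamilton cycle of its representative. That is at most $v(\Delta+2)^v=\exp(O(x))$ times. Property 1 follows. ∎

### Step 2: Subdivision

Apply Step 1 with $\lambda_0=1/2$ and threshold $\theta/3$, on $2x$ vertices and $3x$ edges. This gives $\exp(x\log x-O(x))$ asymmetric cubic graphs $\Gamma$. They satisfy Property 3 with an absolute constant $h_0\le1$. Their $(\theta/3)$-heavy subgraphs have at least $2xt'$ vertices, where $t'=t'(\theta)>0$.

Set $\epsilon=h_0/4$ and $\lambda_*=\epsilon/12$. Step 1 with $\lambda_0=\lambda_*$ covers $\lambda\ge\lambda_*$, so assume $\lambda<\lambda_*$.

Put $L=e/(3x)$. Then $\lambda L=(1+\lambda)/3$ and $\epsilon L\ge4$. Replace the edges of $\Gamma$ by paths whose lengths lie in $[(1-\epsilon)L,(1+\epsilon)L]$ and sum to $e$. The resulting graph $H$ is asymmetric and has $v$ vertices.

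**Largeness.** Start from a vector of lengths with entries $\lfloor L\rfloor$ or $\lceil L\rceil$ and sum $e$. Let $w=\lfloor\epsilon L\rfloor-1\ge\epsilon L/2$. At least $(w+1)^{3x}/(3xw+1)$ vectors in $\{0,\dots,w\}^{3x}$ have the same sum. Subtracting one of them from each gives that many admissible perturbations of the starting vector.

Since each $\Gamma$ is asymmetric, different choices give non-isomorphic graphs. The logarithm of their number is at least
$$x\log x+3x\log(v/x)-O(x+\log v)=\Phi-O(x+\log v).$$

**Strong balance.** Deleting a vertex of degree at most $1$ from $J$ lowers its slack by at least $\lambda$. It changes the right side of Property 3 by at most $\lambda$. So we may assume that $J$ is nonempty with minimum degree at least $2$.

Then $J$ is a subdivision of a subgraph $J'\subseteq\Gamma$ with the same excess. Let $f=e(J')$ and $\mu=\min(f,3x-f)$. The slack of $J'$ in $\Gamma$ is
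$$s'=\tfrac32v(J')-f=\tfrac32\big(f/3-\operatorname{exc}(J)\big).$$
Property 3 for $\Gamma$ gives
$$\mu\le\tfrac32\min\{v(J'),\,2x-v(J')\}+s'\le(3/h_0+1)s'\le s'/\epsilon .$$
Summing the path lengths over $J'$, or over its complement, gives $e(J)/L\ge f-\epsilon\mu$. Hence
$$\operatorname{sl}(J)=(1+\lambda)\Big(\frac{e(J)}{3L}-\operatorname{exc}(J)\Big)\ge\frac23s'-\frac{\epsilon\mu}3\ge\frac{\epsilon\mu}3 .$$
On the other hand, $v(J)\le e(J)$, and $v-v(J)\le e-e(J)$ because $H$ is connected. So
$$\lambda\min\{v(J),\,v-v(J)\}\le\lambda(1+\epsilon)L\mu\le\mu .$$
Property 3 follows with $h=\epsilon/3$.

**No small fingerprint.** Let $J$ be a minimal heavy subgraph, and define $J'$ and $f$ as above. Then
$$(1+\lambda)\operatorname{exc}(J)>\theta\lambda\, e(J)\ge\theta\lambda Lf/2 .$$
So $\operatorname{exc}(J)>\theta f/6\ge\theta v(J')/6$, which says that $J'$ is $(\theta/3)$-heavy in $\Gamma$. Consequently $\operatorname{exc}(J)\ge\theta t'x/3$.

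By balance, $v(J)\ge\operatorname{exc}(J)/\lambda\ge\theta t'v/3$. The second bound in Property 4 is vacuous here. This completes the proof of Theorem 2.2. ∎

### Step 3: Selection

*Proof of Theorem 1.2.* Suppose that every heavy subgraph of every $H\in\mathcal G$ has at least $tv$ vertices. Each then has excess greater than $\theta tx$.

If $H'$ shares a heavy subgraph with $H$, it shares a minimal one, say $J$. This $J$ is a union of threads of $H$, so there are at most $2^{3x}$ choices for it. By Lemma 3.1, each choice lies in at most $\exp((1-\theta t)\Phi+O(x))$ members of $\mathcal G$. The greedy selection in Algorithm 1 therefore returns a $\theta$-flock with
$$\log|\mathcal H|\ge\theta t\,\Phi-O(x+\log v).$$

Property 4 supplies the first and third terms of the maximum. For the second, a heavy subgraph on $k$ vertices has slack less than $(1-\theta)\lambda k$. If $1-\theta\le h$, Property 3 forces $k>v/2$ and then $h(v-k)<(1-\theta)v$. So we may take $t=1-(1-\theta)/h$, which is vacuous when $1-\theta>h$. This gives the second term with $C=1+1/h$. ∎

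## 5 Consequences and a Stricter Ceiling

*Proof of Corollary 1.4.* Here $\Phi=(\lambda+o(1))v\log v$. Choose $\theta$ with $(1-C(1-\theta))\lambda>c$, and take the flock from Step 3. Items 1 and 3 hold with $\eta'=(1-\theta)\lambda/2$.

For item 2, the density of $J$ equals $d/2-\operatorname{sl}(J)/v(J)$. If $v(J)\le v/2$, Property 3 gives a gap of at least $h\lambda$. Otherwise it gives
$$\epsilon e\le e-e(J)=(1+\lambda)(v-v(J))+\operatorname{sl}(J)\le\Big(1+\frac{1+\lambda}{h\lambda}\Big)\operatorname{sl}(J),$$
which again yields a constant gap. The converse is Theorem 1.1 with $\theta=1-\eta'/\lambda$. ∎

*Proof of Corollary 1.5.* We have $0.99\,e/v=1+\theta_v\lambda$, where $\theta_v=0.99-0.01/\lambda$.

If both conditions hold, then $\theta_v$ is bounded below by a positive constant and $\Phi=\Omega(e\log v)$. Theorem 1.2 gives the family.

If the first condition fails, then $\theta_v\le o(1)$ along a subsequence. Along it, a test family is eventually a $\theta$-flock for every fixed $\theta$. Since $\Phi=O(e\log v)$, Theorem 1.1 bounds its size by $v^{o(e)}$.

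If the second condition fails, then $\Phi=o(e\log v)$ along a subsequence, with the same conclusion. ∎

The last proof uses the following theorem of Janzer, Sudakov and Tomon [9].

> For every real $\sigma>2$ there is a constant $C$ such that the following holds for all sufficiently large $d\le n^{1-2/\sigma}$. Every $n$-vertex graph of average degree at least $d$ has a nonempty subgraph of average degree at least $\sigma$ on at most $nd^{-\sigma/(\sigma-2)}(\log d)^C$ vertices.

*Proof of Theorem 1.6.* For the upper bound, apply this theorem with $\sigma=2s'$ for some $s'>s$. Every member has a subgraph of density greater than $s$ on $k\le v^{1-\alpha s'/(s'-1)+o(1)}$ vertices. We may delete edges until $\lfloor sk\rfloor+1$ remain. There are $\exp(O(k\log k))$ such graphs, and each lies in at most one member. Now sum over $k$ and let $s'\downarrow s$.

For the lower bound, take the random graph $H$ of Step 1 and relabel it uniformly. As in (2), it contains any set $F$ of pairs with probability $O(q)^{|F|}$, where $q=v^{\alpha-1+o(1)}$. Fix a small $\epsilon>0$, and put $k_0=v^{1-\alpha s/(s-1)-\epsilon}$ and $m=\lfloor sk\rfloor+1$.

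For $k\le k_0$, the probability that $H$ has a subgraph with $k$ vertices and $m$ edges is at most
$$\binom vk\binom{k^2}mO(q)^m\le\big[O(vk^{s-1}q^s)\big]^k\le v^{-((s-1)\epsilon-o(1))k}.$$
So with probability $1-o(1)$, the graph $H$ is asymmetric, is strictly balanced, and has no subgraph of density greater than $s$ on at most $k_0$ vertices. Call such a graph *good*.

For any $k\le v$, two independent samples share a graph with $k$ vertices and $m$ edges with probability at most
$$\binom vk v^k\binom{k^2}mO(q)^{2m}\le\big[O(v^2k^{s-1}q^{2s})\big]^k\le v^{-(s-1-2\alpha s-o(1))k}.$$
The constant $s-1-2\alpha s$ is positive by assumption. Sum over $k>k_0$. Two independent samples, conditioned to be good, then share a subgraph of density greater than $s$ with probability at most $v^{-ck_0}$, for some constant $c>0$.

By a union bound, $\lfloor v^{ck_0/3}\rfloor$ such samples form the required flock with positive probability. Letting $\epsilon\to0$ finishes the proof. ∎
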